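# Online Portfolio Selection with Group-Sparse Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who follows the market sector by sector may be able to revise only a few sectors on any one day. We ask what this restriction costs in regret. Suppose that $n$ stocks with bounded price relatives form $m$ sectors, of which at most $s$ may be revised per day. We show that the minimax regret of deterministic algorithms is $\Theta(T^{1/3})$ for every $2\le s<m$. Having to leave a single sector unchanged, even one of the investor's own choosing, therefore rules out logarithmic regret, although trading is free. For equal sectors and $s\le m/2$, we determine the dependence on all parameters up to a logarithmic factor. A randomized algorithm that revises two sectors a day recovers $O(\log T)$ expected regret on every fixed market. For general convex losses we find the minimax regret up to an absolute constant, for arbitrary sector sizes.

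## 1 Introduction

Portfolios are commonly managed by sector. A decision to change the weights in energy or utilities calls for a review of that sector, and only a few such reviews can take place at once. The classical algorithms for online portfolio selection attain regret logarithmic in the horizon (Cover 1991; Hazan, Agarwal, and Kale 2007), but they may revise every weight every day.

Das, Johnson, and Banerjee (2014) brought sectors and lazy updates into one framework. Their algorithm OLU-GS places a group lasso penalty on the portfolio and an $\ell_1$ penalty on its change. The penalties encourage sparse updates, but they do not limit the number of sectors that an update touches. This leaves a natural question: *what regret is possible if every update must be group sparse?*

For convex and strongly convex losses, we find that the restriction leaves the dependence on $T$ unchanged. For the logarithmic loss of portfolio selection, it raises the regret from $\log T$ to $T^{1/3}$. The market can single out a flat set of portfolios along which no group-sparse move is possible, and charge the investor for her distance from that set. A limit of $s$ sectors then acts like a proportional transaction cost, whose rate is of order $m/s$ when $s\le m/2$.

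We first give an algorithm that follows any sequence of target portfolios using group-sparse updates. We then supply targets for each class of losses and prove lower bounds for the convex and logarithmic classes. Finally, we show that randomization removes the polynomial penalty when the market does not react to the investor.

## 2 Online Portfolio Selection

Let $\mathcal P$ be the probability simplex in $\mathbb R^n$. On day $t=1,\dots,T$ the investor chooses $p_t\in\mathcal P$, observes the vector $x_t$ of price relatives, and incurs the logarithmic loss
$$f_t(p_t)=-\log\langle p_t,x_t\rangle .$$
We assume that the price relatives of any one day are within a factor of two of each other. Rescaling $x_t$ does not affect regret, so we take $x_t\in[1,2]^n$.

Throughout, $T\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate any dependence on parameters. For a positive definite matrix $A$ we write $\|v\|_A^2=v^\top Av$.

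## 3 Portfolio Selection with Group-Sparse Updates

### 3.1 Related Work

Das, Johnson, and Banerjee (2013; 2014) obtain laziness through penalties. Another line of work limits the number of *days* on which the decision changes (Altschuler and Talwar 2018; Chen et al. 2020). Our investor may act every day and move any amount of wealth. Online block coordinate descent (Wang and Banerjee 2014; Lin, Shames, and Nešić 2022) updates one block per round and has been analyzed for convex and strongly convex losses, on domains that do not couple the blocks. To our knowledge, the minimax regret under group-sparse updates on the simplex has not been studied.

The closest result is the regret–movement tradeoff of Simchowitz (2020). For exp-concave losses with an explicit charge for Euclidean movement, he obtains the exponent $1/3$, attained by a heavily regularized Online Newton Step. We use the same balance between a weak signal and curvature. The new step in our lower bound is that the market can create the movement charge by itself. It relies on almost Euclidean sections of $\ell_1$, used as in compressed sensing (Kashin and Temlyakov 2007).

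We borrow several other ideas:

- Our tracking step is a form of error feedback (Stich, Cordonnier, and Jaggi 2018), adapted to conserve wealth.
- Our adversary for linear losses copies the learner's switching pattern and stops once far enough ahead, as in Chen et al. (2020).
- Our two-level target follows the design of Chen, He, and Zhang (2023) for grouped bandits, with a different regularizer.
- Our randomized update is a weighted form of gossip averaging (Boyd et al. 2006).

### 3.2 Problem Formulation

Let $\mathcal G$ partition the stocks into $m$ sectors, and let $v_{|g}$ be the restriction of a vector $v$ to sector $g$. Fix an integer $2\le s\le m$. An algorithm is **$s$-lazy** if $p_{t+1}-p_t$ is always supported on at most $s$ sectors, which it may choose afresh each day. The case $s=1$ is excluded because wealth could never pass between sectors. Put
$$\tau=\frac ms,\qquad L=\sum_{g\in\mathcal G}\log(1+|g|),\qquad \Lambda=\log n+\frac Ls .$$

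As in Das, Johnson, and Banerjee (2014), an update is a change of the chosen weights. Rebalancing to unchanged weights is not counted. The regret for their objective is
$$R_T=\sum_{t\le T}(f_t+r)(p_t)+\lambda_2\sum_{t<T}\|p_{t+1}-p_t\|_1-\min_{u\in\mathcal P}\sum_{t\le T}(f_t+r)(u),$$
where $r(p)=\lambda_1\sum_g c_g\|p_{|g}\|_2$ is the group lasso penalty with weights $c_g$. **Unless stated otherwise, $\lambda_1=\lambda_2=0$.**

The *minimax regret* is the smallest worst-case $R_T$ of a deterministic $s$-lazy algorithm. Our lower bounds also apply to randomized algorithms if the market sees $p_t$ before choosing the loss.

## 4 Lazy Tracking of a Target Portfolio

We maintain an unrestricted *target* $w_t\in\mathcal P$, computed from the days before $t$, and write $\Delta_t=w_{t+1}-w_t$. Each sector also has a weight $a_{t,g}\ge1$, which is roughly the number of days it can expect to wait for an update. For such weights let $\|v\|_a=\sum_g a_g\|v_{|g}\|_1$.

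**Algorithm 1: TRACK$(p,w,a)$**

1. Set $e=w-p$. The next two steps split $e$ into labeled pieces.
2. For each sector $g$ in which the positive and negative parts $e^+,e^-$ of $e_{|g}$ are both nonzero, subtract from $e$ the following piece, labeled $g$:
$$\min\{\|e^+\|_1,\|e^-\|_1\}\left(\frac{e^+}{\|e^+\|_1}-\frac{e^-}{\|e^-\|_1}\right).$$
3. While $e\neq0$, take sectors $g,g'$ on which $e$ has opposite signs, with $0<\|e_{|g}\|_1\le\|e_{|g'}\|_1$. Subtract the piece $e_{|g}+(\|e_{|g}\|_1/\|e_{|g'}\|_1)\,e_{|g'}$, labeled $g$.
4. Give a piece $v$ with label $g$ the score $a_g\|v\|_1$. Return $p$ plus the $\lfloor s/2\rfloor$ pieces of highest score, or all pieces if there are fewer.

**Algorithm 2: Lazy tracking.** Play $p_1=w_1$ and $p_{t+1}=\mathrm{TRACK}(p_t,w_{t+1},a_{t+1})$.

We use the following targets. The weights are $a_{t,g}=\tau$ except with the first.

**Two-level target.** Let $\ell_t\in\partial f_t(p_t)$, and define
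$$\nu_g=\frac{\log(1+|g|)}L,\qquad a_g(y)=1+\frac1{s(y+\nu_g)} .$$
Inside sector $g$, let $q_{t,g}$ be the exponential weights distribution for the losses $\ell_{j|g}$, $j<t$, with uniform prior and rate $\eta/a_g(0)$. Put $h_{t,g}=\langle\ell_{t|g},q_{t,g}\rangle$. Define $\psi_g$ by $\psi_g''(y)=a_g(y)/y$ and $\psi_g(\nu_g)=\psi_g'(\nu_g)=0$. Let $\mu_t$ minimize
$$\eta\sum_{j<t}\langle h_j,\mu\rangle+\sum_g\psi_g(\mu_g)$$
over distributions on $\mathcal G$. Set $w_{t|g}=\mu_{t,g}\,q_{t,g}$ and $a_{t,g}=a_g(\mu_{t,g})$.

**Leader target.** For $B\ge1$, let $w_{t+1}$ minimize $F_t=S_t+(t+B)r$ over $\mathcal P$, where
$$S_t=\sum_{j\le t}f_j+BH,\qquad H(w)=\sum_i(w_i+1/n)\log(1+nw_i).$$

**Newton target.** Start from the uniform portfolio. With $B\ge 1$, $\ell_t=\nabla f_t(w_t)$ and $M_t=BI+\frac14\sum_{j\le t}\ell_j\ell_j^\top$, let $w_{t+1}$ minimize $\langle\ell_t,w\rangle+\frac12\|w-w_t\|_{M_t}^2$ over $\mathcal P$.

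The randomized algorithm replaces TRACK by an unbiased step. Write $v(U)=\sum_{i\in U}v_i$, and let $\mathbf e_i$ be the $i$th unit vector.

**Algorithm 3: Randomized pooling.** Let $N=\binom m2$. Use the leader target with $r=0$, $B=32N^2$ and $H(w)=-\sum_i\log w_i$. Start at $p_1=w_1$. After day $t$, let $U$ be the union of a uniformly random pair of sectors, and put
$$\delta^U=\sum_{\{i,j\}\subseteq U}\frac{\Delta_{t,i}w_{t,j}-\Delta_{t,j}w_{t,i}}{\Pr(i,j\in U)}\,(\mathbf e_i-\mathbf e_j).$$
Set $p_{t+1}=\dfrac{p_t(U)}{w_t(U)}(w_t+\delta^U)$ on $U$, and $p_{t+1}=p_t$ elsewhere.

## 5 Analysis

We state the results here and prove them in Section 6. All deterministic upper bounds rest on one lemma.

**Lemma 1** *Suppose that $a_{t,g}\ge1$, $\sum_g1/a_{t,g}\le2s$ and $a_{t+1,g}\le a_{t,g}+1/48$ for all $t,g$. Then Algorithm 2 is $s$-lazy, and*
$$\sum_{t\le T}\|p_t-w_t\|_1\le48\sum_{t<T}\|\Delta_t\|_{a_{t+1}},\qquad \sum_{t<T}\|p_{t+1}-p_t\|_1\le\sum_{t<T}\|\Delta_t\|_1 .$$

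**(a) General Convex Functions.** Here the $f_t$ are arbitrary convex functions whose subgradients are bounded by $1$ in $\ell_\infty$.

**Theorem 1** *For every partition, every $2\le s\le m$ and every $T\ge\Lambda$, the minimax regret lies between $c\sqrt{T\Lambda}$ and $C\sqrt{T\Lambda}$. The lower bound holds for linear losses.*

For $s=2$ the rate is $\sqrt{T\sum_g\log(1+|g|)}$. This is also the minimax rate of a randomized learner who *observes* only one group per round (Chen, He, and Zhang 2023), although our learner observes everything.

**(b) Strongly Convex Functions.**

**Theorem 2** *If the losses in (a) are also $\beta$-strongly convex with respect to $\|\cdot\|_1$, a deterministic $s$-lazy algorithm has $R_T\le C\tau\beta^{-1}\log T$.*

**(c) Logarithmic Loss.** Without a restriction on updates, the logarithmic loss shares the fast rate of strongly convex losses. The next two theorems are our main result, and they show that group-sparse updates separate the two classes.

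**Theorem 3** *(i) Let $\lambda_1\max_gc_g\le1$ and $\lambda_2\le1$. With the leader target and a suitable $B$, Algorithm 2 has*
$$R_T\le C(\tau^2nT\log n\log T)^{1/3}+Cn\log T .$$
*(ii) Let $\lambda_1=0$ and $\lambda_2\le1$. With the Newton target and $B=T^{1/3}$, it has $R_T\le C_nT^{1/3}$.*

**Theorem 4** *(i) Suppose that $s\le m/2$ and every sector has at least $d$ stocks. For $T\ge C\tau$, the minimax regret is at least*
$$c\min\{\sqrt{\tau T},\ (\tau^2md\,T)^{1/3}\}.$$
*(ii) Suppose that $s\le m-1$. For $T\ge C_m$, the minimax regret is at least $c_mT^{1/3}$.*

*With the usual weights $c_g=\sqrt{|g|}$, part (ii) and the case $d=1$ of part (i) hold for all $\lambda_1,\lambda_2\ge0$.*

**Corollary** *For every fixed partition and every $2\le s<m$, the minimax regret is $\Theta(T^{1/3})$. For equal sectors, $s\le m/2$ and $T\ge C\tau$, it is within a factor $C\log(nT)$ of*
$$\min\left\{\sqrt{\frac{mT}{s}},\ \Big(\frac ms\Big)^{2/3}(nT)^{1/3}\right\}.$$

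For the second upper bound, use Theorem 3(i) when $T\ge\tau n^2$. Otherwise use Theorem 1, or the trivial bound $T$ if $T<\Lambda$.

**(d) Randomized Updates.**

**Theorem 5** *Algorithm 3 is $2$-lazy. On every fixed sequence of price relatives, $\mathbb ER_T\le Cm^4n\log T$.*

## 6 Proofs

### 6.1 Tracking (Lemma 1)

Consider one call of TRACK, with output $p'$. The pieces add up to $w-p$, have zero sum, and agree in sign with $w-p$ wherever they are nonzero. Hence $p'$ is a portfolio lying coordinatewise between $p$ and $w$. Each piece meets at most two sectors, so at most $s$ sectors change. A piece has at least half of its norm in the sector that labels it, so adding it lowers $\|p-w\|_a$ by at least half its score.

Let $k=\lfloor s/2\rfloor\ge s/3$. Give each piece with label $g$ the coefficient $k/(4sa_g)\le1$. A sector labels at most two pieces, so the coefficients sum to at most $k$. The $k$ highest scores therefore total at least the combination of all scores with these coefficients, which is $k\|p-w\|_1/(4s)$. Thus
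$$\|p'-w\|_a\le\|p-w\|_a-\tfrac1{24}\|p-w\|_1 .$$

Put $E_t=\|p_t-w_t\|_1$ and $\Phi_t=\|p_t-w_t\|_{a_t}$. Since $\|p_t-w_{t+1}\|_1\ge E_{t+1}$,
$$\Phi_{t+1}\le\Phi_t+\tfrac1{48}E_t+\|\Delta_t\|_{a_{t+1}}-\tfrac1{24}E_{t+1}.$$
Summing from $\Phi_1=E_1=0$ proves the first inequality. For the second, sum
$$\|p_{t+1}-p_t\|_1=\|p_t-w_{t+1}\|_1-E_{t+1}\le E_t-E_{t+1}+\|\Delta_t\|_1 .\qquad\blacksquare$$

### 6.2 Convex and Strongly Convex Losses (Theorems 1 and 2)

**Upper bound in Theorem 1.** Use the two-level target with $\eta=\frac1{96}\sqrt{\Lambda/T}$. We have $a_{t,g}\ge1$ and $\sum_g1/a_{t,g}\le s\sum_g(\mu_{t,g}+\nu_g)=2s$.

Interpolate from $\mu_t$ to $\mu_{t+1}$ by giving $h_t$ a weight $\theta\in[0,1]$ in the objective. The minimizer is interior because $\psi_g'(0+)=-\infty$. Differentiating the optimality condition in $\theta$ gives $\psi_g''(\mu_g)\dot\mu_g=-\eta(h_{t,g}-\bar h)$, where $\bar h$ is a convex combination of the $h_{t,g}$. Therefore
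$$a_g(\mu_g)|\dot\mu_g|\le2\eta\mu_g,\qquad \Big|\frac{d}{d\theta}a_g(\mu_g)\Big|\le\frac{a_g(\mu_g)|\dot\mu_g|}{\mu_g+\nu_g}\le2\eta\le\frac1{48}.$$
So Lemma 1 applies. Moreover $a_{t+1,g}\le2a_g(\mu_g)$ along the path, which gives $\sum_ga_{t+1,g}|\mu_{t+1,g}-\mu_{t,g}|\le4\eta$. The same interpolation for exponential weights gives $\|q_{t+1,g}-q_{t,g}\|_1\le2\eta/a_g(0)$. Since $a_{t+1,g}\le a_g(0)$, we obtain $\|\Delta_t\|_{a_{t+1}}\le6\eta$.

Next, $\psi_g\ge0$, and
$$\psi_g(0)=\int_0^{\nu_g}a_g(y)\,dy\le\nu_g+\frac1s,\qquad \psi_g(1)\le\int_{\nu_g}^1\Big(\frac1y+\frac1{sy^2}\Big)dy\le\log\frac1{\nu_g}+\frac1{s\nu_g}.$$
Both $m$ and $1/\nu_g$ are at most $L/\log2\le n$. The regularizer $\sum_g\psi_g$ is thus at most $C\Lambda$ at every vertex. Also $a_g(0)\log|g|\le\Lambda$.

The regret of a regularized leader is at most the range of its regularizer divided by its rate, plus the one-step changes in its loss. Applying this at both levels gives, for every stock $i$,
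$$\sum_t\langle\ell_t,w_t-\mathbf e_i\rangle\le C\Lambda/\eta+C\eta T .$$
By Lemma 1, replacing $w_t$ with $p_t$ adds at most $288\eta T$. Convexity now gives $R_T\le C\sqrt{T\Lambda}$.

**Lower bound in Theorem 1.** Fix disjoint sets of stocks, called *cells*, each of size at least two. A *run* of a cell $D$ is a maximal interval of days on which $p_{t|D}$ is constant. Suppose that $Z\ge1$ and that, on every play, some cell $D$ has at most $Z\log|D|$ runs. We force regret $R/64$, where $R=T/\sqrt Z$.

The losses are $-\langle y_t,p\rangle$, where $y_t$ is zero outside the cells and is chosen separately in each cell $D$. Let $G\in\mathbb R^D$ be the sum of the past gains $y_{j|D}$, and set
$$\eta=\frac{\log|D|}R,\qquad q_i\propto e^{\eta G_i},\qquad \phi=\frac1\eta\log\Big(\frac1{|D|}\sum_ie^{\eta G_i}\Big).$$
Then $\max_iG_i=\phi+\eta^{-1}\log(|D|\max_iq_i)\ge\phi$.

If $\max_iq_i>3/4$ at the start of a run, *stop* the cell by giving it zero gains from then on. Otherwise choose $A\subset D$ with $q(A)\in[1/4,3/4]$. Throughout the run use $y=\pm(\mathbf 1_A-q(A)\mathbf 1_D)$, with the sign that makes $\langle y,p_{t|D}\rangle\le0$. The learner's total gain is then at most zero.

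The entries of $y$ have mean zero under $q$ and absolute value at least $1/4$. At such points, $z\mapsto e^{\theta z}$ lies above the line through its values at $\pm1/4$. A run of length $b$ therefore raises $\phi$ by at least $\eta^{-1}\log\cosh(\eta b/4)$. In particular, $\phi\ge0$ always.

Take a cell with at most $Z\log|D|$ runs. If it was stopped, then $\max_iG_i\ge\eta^{-1}\log(3|D|/4)\ge R/2$. Otherwise, if it had $k$ runs, Jensen's inequality gives $\phi\ge(k/\eta)\log\cosh(\eta T/(4k))$. This expression is nonincreasing in $k$, so
$$\max_iG_i\ge RZ\log\cosh\frac1{4\sqrt Z}\ge\frac R{64}.$$

We apply this twice. A single cell containing all stocks allows $Z=T/\log n$, which gives $R=\sqrt{T\log n}$.

Next, take as cells the sectors of size at least two, together with disjoint pairs of singleton sectors, leaving out at most one singleton. Then $K=\sum_D\log|D|$ satisfies $L/3\le K\le L\le sT$. There are at most $2K$ cells, so there are at most $sT+2K\le3sT$ runs in all. We may take $Z=3sT/K$, which gives $R\ge\frac13\sqrt{TL/s}$. The larger of the two bounds is at least $c\sqrt{T\Lambda}$. $\blacksquare$

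**Theorem 2.** Let $w_{t+1}$ minimize $\sum_{j\le t}f_j$, and take $a_{t,g}=\tau$. Strong convexity and the optimality of $w_t$ give
$$\tfrac{\beta t}2\|\Delta_t\|_1^2\le f_t(w_t)-f_t(w_{t+1})\le\|\Delta_t\|_1,$$
so $\|\Delta_t\|_1\le2/(\beta t)$. The regret of the target is at most $\sum_t[f_t(w_t)-f_t(w_{t+1})]\le\sum_t\|\Delta_t\|_1$. By Lemma 1, tracking adds at most $48\tau\sum_t\|\Delta_t\|_1$. $\blacksquare$

### 6.3 Upper Bounds for Portfolios (Theorem 3)

We use the following inequality (Hazan, Agarwal, and Kale 2007). If $A_0\succ0$ and $A_t=A_{t-1}+v_tv_t^\top$, then
$$\sum_{t\le T}\|v_t\|_{A_t^{-1}}^2\le\log\frac{\det A_T}{\det A_0}.\tag{1}$$

**Part (i).** On $\mathcal P$ we have $0\le H\le2\log(n+1)$ and $v^\top\nabla^2H\,v\ge\frac12\|v\|_1^2$. For zero-sum $v$ we also have $|\langle\nabla H,v\rangle|\le\log(n+1)\|v\|_1$. Since $\nabla^2f_j\succeq\frac14x_jx_j^\top$,
$$Q_t:=\langle\nabla S_t(w_{t+1})-\nabla S_t(w_t),\Delta_t\rangle\ge\tfrac14D_t^2,\qquad D_t^2:=\sum_{j\le t}\langle x_j,\Delta_t\rangle^2+B\|\Delta_t\|_1^2 .$$

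Let $\gamma_t=1/(t-1+B)$. By optimality of $w_t$, some $\xi_t\in\partial r(w_t)$ satisfies $\langle\nabla S_{t-1}(w_t)+\xi_t/\gamma_t,\,w-w_t\rangle\ge0$ for all $w\in\mathcal P$. Taking $w=w_{t+1}$ and multiplying by $1+\gamma_t$ gives
$$-\langle\nabla S_t(w_t)+(t+B)\xi_t,\Delta_t\rangle\le X_t:=\langle\gamma_t\nabla S_{t-1}(w_t)-\nabla f_t(w_t),\Delta_t\rangle .$$
The left side is at least $F_t(w_t)-F_t(w_{t+1})$ by convexity. It is also at least $Q_t$, by optimality of $w_{t+1}$ and monotonicity of $\partial r$. Thus
$$\max\{Q_t,\ F_t(w_t)-F_t(w_{t+1})\}\le X_t.\tag{2}$$

Let $A_t=I+\sum_{j\le t}x_jx_j^\top$, so that $\|\Delta_t\|_{A_t}\le D_t$. By Cauchy–Schwarz, $X_t\le b_tD_t$, where
$$b_t=\|x_t\|_{A_t^{-1}}+\gamma_t\sqrt t+\gamma_t\sqrt B\log(n+1).$$
Hence $D_t\le4b_t$ and $X_t\le4b_t^2$. Using (1), $\gamma_t\le1/t$ and $\sum_tB\gamma_t^2\le2$, we get $\sum_tb_t^2\le Cn\log T$.

Telescoping $f_t+r=F_t-F_{t-1}$ and using (2), the regret of the target against $u$ is at most
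$$F_0(u)-F_0(w_1)+\sum_tX_t.\tag{3}$$
This is at most $CB\log n+Cn\log T$. Also $\sum_t\|\Delta_t\|_1\le C\sqrt{nT\log T/B}$, because $B\|\Delta_t\|_1^2\le16b_t^2$. The function $f_t+r$ is $3$-Lipschitz in $\ell_1$, so Lemma 1 gives
$$R_T\le C\Big(B\log n+n\log T+\tau\sqrt{nT\log T/B}\Big).$$
Take $B=(\tau^2nT\log T/\log^2n)^{1/3}\ge1$.

**Part (ii).** Since $\log y\le y-1-\frac18(y-1)^2$ on $(0,2]$,
$$f_t(w_t)-f_t(u)\le\langle\ell_t,w_t-u\rangle-\tfrac18\langle\ell_t,w_t-u\rangle^2 .$$
The update satisfies
$$2\langle\ell_t,w_t-u\rangle\le\|w_t-u\|_{M_t}^2-\|w_{t+1}-u\|_{M_t}^2+\|\ell_t\|_{M_t^{-1}}^2 .$$
Summing and using (1), the target has regret at most $B+2n\log(1+T)$.

We bound its movement face by face. For a face $F$ of $\mathcal P$, let $M_{t,F}$ and $\ell_{t,F}$ be the compression of $M_t$ and the projection of $\ell_t$ to the linear space parallel to $F$. Replace $\ell_t$ by $\theta\ell_t$ in the linear term of the update. As $\theta$ runs over $[0,1]$, the minimizer moves continuously from $w_t$ to $w_{t+1}$. Whenever it lies in the relative interior of $F$, it equals the minimizer over the affine hull of $F$, which is affine in $\theta$ with derivative $-M_{t,F}^{-1}\ell_{t,F}$. The path is therefore piecewise affine, and
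$$\|\Delta_t\|_2^2\le\sum_F\|M_{t,F}^{-1}\ell_{t,F}\|_2^2\le4\sum_F\big(\operatorname{tr}M_{t-1,F}^{-1}-\operatorname{tr}M_{t,F}^{-1}\big).$$
The last step uses the convexity of $M\mapsto\operatorname{tr}M^{-1}$. Thus $\sum_t\|\Delta_t\|_2^2\le4n2^n/B$, and $\sum_t\|\Delta_t\|_1\le C_n\sqrt{T/B}$. Lemma 1 with $B=T^{1/3}$ completes the proof. $\blacksquare$

### 6.4 Lower Bounds for Portfolios (Theorem 4)

For a subspace $V\subseteq\mathbb R^n$, let $\operatorname{dist}(y,V)$ denote $\ell_1$ distance, and define the seminorm
$$\|y\|_*=\max\{\langle y,v\rangle:v\in V,\ \|v\|_\infty\le1\}.$$
Let $\varepsilon$ be uniform on $\{-1,1\}^n$.

**Lemma 2** *Let $V$ be a subspace orthogonal to $\mathbf 1$. Let $h\ge1$ be an integer, $\kappa\ge1$ and $0<\alpha\le1$. Suppose that*

- *(A) $\|y\|_1\le\kappa\operatorname{dist}(y,V)$ for every $y$ supported on at most $hs$ sectors;*
- *(B) $\mathbb E\|\varepsilon\|_*\ge2\alpha n$.*

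*Then for $T\ge C_\alpha h$ the minimax regret is at least $(c_\alpha/\kappa)\min\{\sqrt{hT},(h^2nT)^{1/3}\}$.*

*Proof.* Let $u_0=\mathbf 1/n$ and $\rho_t=\operatorname{dist}(p_t-u_0,V)$. At most $hs$ sectors change in $h$ days, so (A) gives
$$\|p_{t+h}-p_t\|_1\le\kappa(\rho_t+\rho_{t+h}).\tag{4}$$
By duality there is $z\perp V$ with $\|z\|_\infty\le1$ and $\langle z,p_t-u_0\rangle=\rho_t$. Put $z_t=z-\langle z,u_0\rangle\mathbf 1$. Then
$$\|z_t\|_\infty\le2,\qquad\langle z_t,p_t\rangle=\rho_t,\qquad\langle z_t,u\rangle=0\ \text{ for all }u\in u_0+V .$$

*The market.* Fix positive integers $J$ and $k$, and let $\delta=1/(32\kappa k)$. Block $0$ has $h$ days, and blocks $1,\dots,J$ have $kh$ days each. Let $\sigma_0=0$, and let $\sigma_1,\dots,\sigma_J$ be independent copies of $\varepsilon$. On day $t$ of block $j$, set
$$x_t=\tfrac32\big(\mathbf 1+\delta\sigma_j-z_t/8\big)\in[1,2]^n .$$
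On any remaining days set $x_t=\frac32\mathbf 1$. We ignore those days and the factor $\frac32$, since neither affects regret.

*The investor's gain.* Her logarithmic gain on day $t$ of block $j$ is at most $\delta\langle\sigma_j,p_t\rangle-\rho_t/8$. For $j\ge1$, let $\pi(t)$ be the last day before block $j$ that is congruent to $t$ modulo $h$. The portfolio $p_{\pi(t)}$ is independent of $\sigma_j$, so
$$\mathbb E\langle\sigma_j,p_t\rangle\le\mathbb E\|p_t-p_{\pi(t)}\|_1 .$$
By (4), $\|p_t-p_{\pi(t)}\|_1\le2\kappa(\rho_{\pi(t)}+\rho_{\pi(t)+h}+\dots+\rho_t)$. Each $\rho_{t'}$ occurs in at most $k+1\le2k$ of these sums. Her expected total gain is therefore at most
$$\big(4\kappa k\delta-\tfrac18\big)\,\mathbb E\sum_t\rho_t=0 .$$

*The comparator's gain.* Let $Y=\sum_j\sigma_j$, let $v$ attain $\|Y\|_*$, and put $u=(\mathbf 1+v)/n$. This is a portfolio in $u_0+V$ with $\|u\|_2^2\le2/n$. Its gain on each day of block $j$ is
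$$\log(1+\delta\langle\sigma_j,u\rangle)\ge\delta\langle\sigma_j,u\rangle-\delta^2\langle\sigma_j,u\rangle^2 .$$

The vector $Y$ has the law of $(\varepsilon_i|Y_i|)_i$ with $\varepsilon$ independent of $Y$. Khintchine's inequality gives $\mathbb E|Y_i|\ge\sqrt{J/2}$. By Jensen's inequality conditional on $\varepsilon$, and then (B),
$$\mathbb E\langle Y,u\rangle=\mathbb E\|Y\|_*/n\ge\alpha\sqrt J .$$
A $J\times n$ matrix of independent signs has expected squared operator norm at most $C(J+n)$ (Vershynin 2018, Theorem 4.4.5). Hence $\mathbb E\sum_j\langle\sigma_j,u\rangle^2\le C_1(1+J/n)$ for an absolute constant $C_1\ge1$. It follows that
$$\mathbb ER_T\ge\frac h{32\kappa}\Big(\alpha\sqrt J-C_1\delta\big(1+J/n\big)\Big).$$

*The parameters.* Take $k=\lceil(C_1/\alpha)(1+\sqrt J/n)\rceil$. Then $C_1\delta(1+J/n)\le\alpha\sqrt J/32$, so
$$\mathbb ER_T\ge\frac{\alpha h\sqrt J}{64\kappa}.$$
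The construction uses $h(1+kJ)\le C_\alpha h\max\{J,J^{3/2}/n\}$ days. With $T'=T/(C_\alpha h)\ge1$, we may take $J=\lfloor\min\{T',(nT')^{2/3}\}\rfloor$, which gives the stated bound in expectation. For a deterministic algorithm, some choice of the signs yields a fixed sequence of price relatives with at least this regret. $\blacksquare$

**Reduction to equal sectors.** Split every sector into $d$ nonempty parts, and give all stocks in a part the same price relative. The total weights of the parts form an $s$-lazy portfolio on $md$ stocks. We may therefore assume $n=md$, with $d=1$ in part (ii).

When $d=1$, the comparator can be taken uniform within each original sector. Such portfolios minimize $\sum_g\sqrt{|g|}\,\|p_{|g}\|_2$ over $\mathcal P$, by Cauchy–Schwarz. Both penalties can then only increase the regret, which proves the last sentence of the theorem.

**Part (ii).** Choose $v^\circ\in\mathbb R^m$ with zero sum and all $|v_i^\circ|\in[\frac12,1]$. For example, use pairs $(1,-1)$ and, if $m$ is odd, one triple $(1,-\frac12,-\frac12)$. Let $V$ be its span, and let $h=1$.

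If $y$ has a zero coordinate and $v\in V$, then $\|v\|_1\le2m\|y-v\|_1$. So (A) holds with $\kappa=2m+1$. Khintchine's inequality gives $\mathbb E|\langle\varepsilon,v^\circ\rangle|\ge\sqrt{m/8}$, so (B) holds with $\alpha=1/(6\sqrt m)$. Lemma 2 now applies.

**Part (i).** We use Milman's form of Dvoretzky's theorem for $\ell_1^m$ (Figiel, Lindenstrauss, and Milman 1977). For each $\theta<\sqrt{2/\pi}$ there is $c_0>0$ such that every $\mathbb R^m$ has a subspace of dimension at least $c_0m$ on which $\|v\|_1\ge\theta\sqrt m\,\|v\|_2$. Take $\theta=3/4$. On this subspace, any set of at most $m/2$ coordinates carries $\ell_1$ mass at most $\sqrt{m/2}\,\|v\|_2\le0.95\|v\|_1$.

If $m\ge2/c_0$, let $V_0$ be the intersection of this subspace with $\mathbf 1^\perp$. Otherwise let $V_0$ be the span of $v^\circ$. In both cases $\dim V_0\ge c_0m/2$, and every $v\in V_0$ has at least $1/20$ of its $\ell_1$ norm outside any set of at most $m/2$ coordinates.

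Arrange the stocks in an $m\times d$ array whose rows are the sectors. Let $V$ consist of the arrays whose columns all lie in $V_0$, and let $h=\lfloor m/(2s)\rfloor\ge\tau/4$. If $y$ is supported on at most $hs\le m/2$ rows and $v\in V$, then $\|y-v\|_1\ge\|v\|_1/20$. So (A) holds with $\kappa=21$.

For (B), let $D=\dim V\ge c_0n/2$. Every $D$-dimensional central section of $[-1,1]^n$ has volume at least $2^D$ (Vaaler 1979). By Urysohn's inequality, a ball minimizes mean width among convex bodies of given volume. A $D$-dimensional ball of volume $2^D$ has radius at least $c\sqrt D$. Hence a standard Gaussian vector $\Gamma\in\mathbb R^n$ satisfies $\mathbb E\|\Gamma\|_*\ge cD$.

Clip the coordinates of $\Gamma$ to $[-b,b]$. By symmetry and convexity, the clipped vector has expected seminorm at most $b\,\mathbb E\|\varepsilon\|_*$. The remainder has expected $\ell_1$ norm at most $n/b$. Therefore
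$$cD\le b\,\mathbb E\|\varepsilon\|_*+n/b .$$
Taking $b$ to be a large absolute constant gives (B) with an absolute $\alpha$. Lemma 2 completes the proof. $\blacksquare$

### 6.5 Randomized Updates (Theorem 5)

Fix the market, so that the targets are deterministic.

*The target.* Let $\zeta_t^2=\sum_i\Delta_{t,i}^2/(w_{t,i}w_{t+1,i})$. By Cauchy–Schwarz, $\|\Delta_t\|_1\le\zeta_t$. Since $r=0$, the argument for (2) needs no multiplication by $1+\gamma_t$, and (2) holds with $X_t=-\langle\nabla f_t(w_t),\Delta_t\rangle$. Thus
$$\tfrac14\sum_{j\le t}\langle x_j,\Delta_t\rangle^2+B\zeta_t^2\le Q_t\le X_t\le\min\big\{\zeta_t,\ \|x_t\|_{A_t^{-1}}\|\Delta_t\|_{A_t}\big\}.$$
It follows that $\zeta_t\le1/B$ and $B\zeta_t^2\le X_t\le4\|x_t\|_{A_t^{-1}}^2$. By (1), $\sum_t\zeta_t^2\le Cn\log T/B$.

Replacing a comparator $u$ by $(1-1/T)u+\mathbf 1/(nT)$ changes its total loss by at most a constant. Applying (3) to the new comparator shows that the target has regret at most $CBn\log T$.

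*Feasibility.* From $\zeta_t\le1/32$ we get $|\Delta_{t,i}|\le2\zeta_tw_{t,i}$. Hence
$$|\delta_i^U|\le\theta_tw_{t,i},\qquad \theta_t:=4N\zeta_t\le\frac1{8N}.$$
Since $\delta^U$ has zero sum and is supported on $U$, the update produces a portfolio and changes at most two sectors.

*The mean error.* Write $w=w_t$ and $e_t=p_t-w_t$. Let $P_U$ replace a vector $e$ on $U$ by $e(U)w/w(U)$, leaving its other coordinates unchanged. Then
$$e_{t+1}=P_Ue_t+\frac{e_t(U)}{w(U)}\delta^U+(\delta^U-\Delta_t).\tag{5}$$
We have $\mathbb E\delta_i^U=\sum_j(\Delta_{t,i}w_j-\Delta_{t,j}w_i)=\Delta_{t,i}$. Since $U$ is independent of $e_t$ and the first two terms of (5) are linear in $e_t$, induction gives $\mathbb Ee_t=0$.

*The second moment.* Let $|e|_t^2=\sum_ie_i^2/w_{t,i}$. For zero-sum $e$ and $\varphi_i=e_i/w_i$,
$$|e|_t^2-|P_Ue|_t^2=\frac1{w(U)}\sum_{\{i,j\}\subseteq U}w_iw_j(\varphi_i-\varphi_j)^2,\qquad |e|_t^2=\sum_{\{i,j\}}w_iw_j(\varphi_i-\varphi_j)^2 .$$
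Each pair lies in $U$ with probability at least $1/N$, so $\mathbb E|P_Ue|_t^2\le(1-1/N)|e|_t^2$.

Next, $|\delta^U|_t\le\theta_t\sqrt{w(U)}$ and $|e(U)|\le\sqrt{w(U)}\,|e|_t$. The second term of (5) thus has norm at most $\theta_t|e_t|_t$, and the third has mean squared norm at most $\theta_t^2$. Also $|\cdot|_{t+1}\le(1+\theta_t)|\cdot|_t$. With $\mathcal E_t=(\mathbb E|e_t|_t^2)^{1/2}$, Minkowski's inequality gives
$$\mathcal E_{t+1}\le(1+\theta_t)\Big[\Big(1-\frac1{2N}+\theta_t\Big)\mathcal E_t+\theta_t\Big]\le\Big(1-\frac1{4N}\Big)\mathcal E_t+2\theta_t .$$
Since $\mathcal E_1=0$, we obtain $\sum_t\mathcal E_t^2\le64N^2\sum_t\theta_t^2\le CN^2n\log T$.

*The regret.* By Taylor's theorem,
$$f_t(p_t)\le f_t(w_t)+\langle\nabla f_t(w_t),e_t\rangle+\tfrac12\langle x_t,e_t\rangle^2 .$$
The linear term has mean zero, and $\langle x_t,e_t\rangle^2\le4|e_t|_t^2$. Adding the regret of the target gives $\mathbb ER_T\le CN^2n\log T$. $\blacksquare$

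## 7 Conclusion

We have determined the cost of requiring portfolio updates to be group sparse. Convex and strongly convex losses keep their usual dependence on the horizon. For the logarithmic loss, every nontrivial sector limit raises the deterministic minimax regret to order $T^{1/3}$, while randomization restores logarithmic regret on a fixed market.

Three quantitative questions remain open: the logarithmic gap between Theorems 3(i) and 4(i), the sharp dependence on $m$ when $m/2<s<m$, and the best dependence on $m$ in Theorem 5.
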